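# Strong Convergence of the Viscosity Hybrid Steepest Descent Method beyond the Contraction Range for Generalized Mixed Equilibrium Problems and Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity hybrid steepest descent method of Chantarangsi, Jaiboon, and Kumam when the selecting operator $A-\gamma f$ need not be monotone. The constraints are two generalized mixed equilibrium problems, a variational inequality for an inverse-strongly monotone mapping, and a fixed point problem, with a common solution. We assume that $f$ is a Lipschitz gradient with a growth bound, and we impose the usual restriction $\gamma\eta<\bar\gamma$ only modulo a finite-dimensional subspace $E$. On a bounded domain in $\mathbb R^d$, this allows every $\gamma>0$ and every Lipschitz gradient. Let $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$, with the other parameters in compact admissible ranges. For almost every $b\in E$, the method with $f+b$ in place of $f$ converges strongly to a solution of the corresponding variational inequality. For $f$ itself, it converges strongly under a Kurdyka–Łojasiewicz inequality and an error bound of exponent $\theta$, if $\{\epsilon_n\}$ is nonincreasing and $\sum\epsilon_n^{(4-\theta)/(4-2\theta)}<\infty$. Among nonincreasing sequences, this condition is also necessary for convergence on the whole class, for every $\theta\in(0,1]$.

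## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the fixed point set of a nonexpansive mapping $S:C\to C$. Given $\Theta:C\times C\to\mathbb R$, a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, and $\Psi:C\to H$, the generalized mixed equilibrium problem asks for $x\in C\cap\operatorname{dom}\varphi$ such that
$$\Theta(x,y)+\langle\Psi x,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is $\mathrm{GMEP}(\Theta,\varphi,\Psi)$. When $\Theta=0$ and $\varphi=0$, it is the solution set $\mathrm{VI}(C,\Psi)$ of a variational inequality.

For $B:C\to H$ we use the following terms. The constants are positive and the inequalities hold for all $x,y\in C$.

(d1) $B$ is $\mu$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2$.

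(d2) $B$ is $\rho$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\rho\|Bx-By\|^2$.

(d3) $B$ is relaxed $(u,v)$-cocoercive if $\langle Bx-By,x-y\rangle\ge-u\|Bx-By\|^2+v\|x-y\|^2$.

Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$, and let $f$ be an $\eta$-contraction. After the viscosity method of Moudafi [2] and the hybrid steepest descent method of Yamada [3], Marino and Xu [4] considered
$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Sx_n,\qquad 0<\gamma<\bar\gamma/\eta.\tag{1.2}$$
Chantarangsi, Jaiboon, and Kumam [1] extended this scheme to the set
$$\mathcal F=F(S)\cap\mathrm{GMEP}(\Theta_1,\varphi,\Psi_1)\cap\mathrm{GMEP}(\Theta_2,\varphi,\Psi_2)\cap\mathrm{VI}(C,B).\tag{1.3}$$
Their Theorem 3.3 asserts, again for $\gamma<\bar\gamma/\eta$, strong convergence to the solution $z\in\mathcal F$ of
$$\langle\gamma f(z)-Az,x-z\rangle\le0,\quad\forall x\in\mathcal F.\tag{1.4}$$
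If $f=\nabla h$, then (1.4) is the first-order condition for the problem
$$\min_{x\in\mathcal F}g(x),\qquad g(x)=\tfrac12\langle Ax,x\rangle-\gamma h(x).\tag{1.5}$$

Three points in that theorem need attention.

- Its condition (C2) asks for both $\liminf\beta_n>0$ and $\beta_n\to0$. Our hypotheses allow either.
- Its iterates may leave $C$, where $f$ and $\Psi_1$ are defined. We insert one projection, which has no effect when they stay in $C$.
- Its mapping $B$ is $\omega$-Lipschitz and relaxed $(u,v)$-cocoercive with $v>u\omega^2$. Such a mapping is strongly monotone, so $\mathcal F$ has at most one point (compare [5]). It is also $(v/\omega^2-u)$-inverse-strongly monotone. We assume only inverse strong monotonicity, so (1.4) becomes a real selection problem.

The restriction $\gamma<\bar\gamma/\eta$ makes $A-\gamma f$ strongly monotone. In that range it is known how to dispense with conditions on the variation of the parameters; see Maingé [6] and Aoyama and Kimura [7]. Monotone selecting operators were treated by Ogura and Yamada [8] and by Attouch and Czarnecki [9], and recently in [10, 11]. In [9, 10], weak convergence is obtained under a summability condition tied to the geometry of the constraints.

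Less is known without monotonicity. Iiduka [12] treats nonmonotone operators over fixed point sets, with an additional hypothesis on the generated sequence. The works [13, 14] bound stationarity measures for nonconvex objectives over sets of convex minimizers. Kurdyka–Łojasiewicz theory gives convergence of whole trajectories of descent methods and their perturbations [15–17], but there the feasible set is the whole space or is reached by a proximal step. Here $P_{\mathcal F}$ is unavailable and the iterates are in general infeasible. We know of no earlier theorem that gives convergence of the whole hybrid steepest descent sequence for a general class of nonconvex problems (1.5) from hypotheses on the data and parameters alone.

In this paper, we prove two such results. In both, $f$ is a Lipschitz gradient with a growth bound, and the restriction on $\gamma$ is needed only modulo a finite-dimensional subspace $E$.

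- The first holds for almost every translate $f+b$ with $b\in E$. It needs no error bound, no Łojasiewicz inequality, and no further condition on $\{\epsilon_n\}$.
- The second holds for $f$ itself, under a Kurdyka–Łojasiewicz inequality, a Hölder error bound, and a summability condition. We show that this condition is exact for nonincreasing step sizes.

The case $E=\{0\}$, where $f$ need not be a gradient, is the corrected theorem of [1]. We do not claim that case as new.

Several tools are borrowed. The Moreau envelope as a Lyapunov function comes from Davis and Drusvyatskiy [18]. The use of critical values with empty interior follows Benaïm [19]. Generic linear perturbations go back at least to Spingarn and Rockafellar [20]. Semialgebraic error bounds were applied to fixed point iterations by Borwein, Li, and Tam [21]. The invariant compact set in Step 1 is Darbo's construction.

## 2. Preliminaries

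We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $N_{\mathcal F}(y)$ for the normal cone of $\mathcal F$ at $y$. A Lipschitz strongly monotone mapping has exactly one solution to its variational inequality on a nonempty closed convex set.

The function $\varphi$ is proper, convex, and lower semicontinuous. Each bifunction satisfies the conditions of [1]:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous;

(H5) either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y_x\in C$ such that $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+r^{-1}\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

**Lemma 2.1** (see [22] and [1, Lemma 2.9]). *For $r>0$ and $x\in H$, there is exactly one $z=T_r^{(\Theta,\varphi)}x\in C$ such that*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
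*The mapping $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive.*

**Lemma 2.2.** *Let $\Psi$ be $\xi$-inverse-strongly monotone, let $0<r'\le r<2\xi$, and put $Q^r=T_r^{(\Theta,\varphi)}(I-r\Psi)$. Then $Q^r$ is nonexpansive on $C$ and $F(Q^r)=\mathrm{GMEP}(\Theta,\varphi,\Psi)$. For $x\in C$ and $y\in F(Q^r)$,*
$$\|Q^rx-y\|^2\le\|x-y\|^2-\Big(1-\frac r{2\xi}\Big)\|x-Q^rx\|^2,\qquad\|x-Q^{r'}x\|\le2\|x-Q^rx\|.$$

*Proof.* The description of $F(Q^r)$ follows from the definition. For $x,y\in C$, put $e=r(\Psi x-\Psi y)$ and $\Delta=(x-Q^rx)-(y-Q^ry)$. Firm nonexpansiveness gives
$$\|Q^rx-Q^ry\|^2\le\|x-y\|^2-\Big(\frac{2\xi}r-1\Big)\|e\|^2-\|\Delta-e\|^2\le\|x-y\|^2-\Big(1-\frac r{2\xi}\Big)\|\Delta\|^2.$$
Next, $p=Q^rx$ satisfies $p=T_{r'}^{(\Theta,\varphi)}\big(p+\frac{r'}r(x-r\Psi x-p)\big)$. The argument differs from $x-r'\Psi x$ by $(1-r'/r)(p-x)$. Hence $\|p-Q^{r'}x\|\le\|p-x\|$. ∎

**Lemma 2.3** (see [23]). *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup w$, and $x_n-Tx_n\to0$, then $Tw=w$.*

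**Lemma 2.4** (see [24]). *Let $a_n\ge0$ and $a_{n+1}\le(1-c_n)a_n+c_nt_n$, where $c_n\in(0,1)$ and $\sum c_n=\infty$. If $t\ge0$ and $\limsup t_n\le t$, then $\limsup a_n\le t$.*

The usual statement has $t=0$. The general case follows by applying it to $(a_n-t)_+$.

**Lemma 2.5** (see [23]). *The Kuratowski measure of noncompactness $\mathrm k$ is unchanged by taking closed convex hulls. A decreasing sequence of nonempty closed bounded sets $Y_j$ with $\mathrm k(Y_j)\to0$ has a nonempty compact intersection.*

**Lemma 2.6** (area formula, see [25]). *If $\Lambda:\mathbb R^m\to\mathbb R^m$ is Lipschitz and $D$ is a ball, then*
$$\int_{\mathbb R^m}\#\big(D\cap\Lambda^{-1}(b)\big)\,db=\int_D|\det\Lambda'|<\infty.$$

**Lemma 2.7** (Łojasiewicz inequalities).

*(a) (See [26, Corollary 2.6.7].) Let $\phi_1,\phi_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $\phi_1^{-1}(0)\subset\phi_2^{-1}(0)$. Then $|\phi_2|^m\le K|\phi_1|$ for some positive integer $m$ and some $K$.*

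*(b) (See [27, Theorem 3.1].) Let $\mathcal F\subset\mathbb R^d$ be closed, convex, and semialgebraic, and let $g$ be semialgebraic and $C^1$ near $\mathcal F$. If $0\in\nabla g(z)+N_{\mathcal F}(z)$, there are $\vartheta\in(0,1)$ and $K$ such that $|g(y)-g(z)|^\vartheta\le K\|w\|$ for all $y\in\mathcal F$ near $z$ and all $w\in\nabla g(y)+N_{\mathcal F}(y)$.*

## 3. Main Results

We make the following assumptions on the data.

(A1) $\Theta_1,\Theta_2,\varphi$ are as in Section 2. The mappings $\Psi_1,\Psi_2,B:C\to H$ are inverse-strongly monotone with constants $\xi,\beta,\rho$. The mapping $S:C\to C$ is nonexpansive, and the set $\mathcal F$ in (1.3) is nonempty.

(A2) $A$ is bounded, self-adjoint, and strongly positive with coefficient $\bar\gamma$, and $\gamma>0$. The mapping $f:C\to H$ is Lipschitz. For some finite-dimensional subspace $E$, the mapping $(I-P_E)f$ is $\eta$-Lipschitz with $\gamma\eta<\bar\gamma$.

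(A3) $\gamma\|f(x)\|\le\kappa\|x\|+\kappa'$ on $C$, where $0\le\kappa<\bar\gamma$.

Given (A2), condition (A3) is automatic if $C$ is bounded or $E=\{0\}$. In finite dimensions one may take $E=H$, and then (A2) does not restrict $\gamma$.

Starting from $x_1\in C$, define
$$\begin{aligned}
u_n&=T_{r_n}^{(\Theta_1,\varphi)}(x_n-r_n\Psi_1x_n),\\
v_n&=T_{s_n}^{(\Theta_2,\varphi)}(u_n-s_n\Psi_2u_n),\\
z_n&=P_C(Sv_n-\alpha_nBSv_n),\\
y_n&=P_C\big[\epsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nA)z_n\big],\\
x_{n+1}&=\gamma_nx_n+(1-\gamma_n)y_n.
\end{aligned}\tag{3.1}$$
This is the scheme (3.13) of [1], with the projection in $y_n$ added. The parameters satisfy:

(C1) $\epsilon_n\in(0,1)$, $\epsilon_n\to0$, and $\sum\epsilon_n=\infty$;

(C2) $r_n\in[r_-,r_+]\subset(0,2\xi)$, $s_n\in[s_-,s_+]\subset(0,2\beta)$, $\alpha_n\in[\alpha_-,\alpha_+]\subset(0,2\rho)$, $\gamma_n\in[\gamma_-,\gamma_+]\subset(0,1)$, and $0\le\beta_n\le\beta_+<1$.

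Put $G=A-\gamma f$ and $\lambda_n=(1-\gamma_n)\epsilon_n$. Let $Z$ be the solution set of (1.4). Let $Q_1,Q_2,Q_3$ be the mappings of Lemma 2.2 for the two equilibrium problems and for $\mathrm{VI}(C,B)$, with parameters $r_-,s_-,\alpha_-$. The residual
$$R(x)=\|x-Sx\|+\sum_{i=1}^3\|x-Q_ix\|,\qquad x\in C,$$
vanishes exactly on the closed convex set $\mathcal F$.

We call $f$ a *gradient* if $f=\nabla h$ on $C$ for a $C^1$ function $h$ on an open set containing $C$. Then $G=\nabla g$, with $g$ as in (1.5). The next two conditions are used only where they are mentioned.

(EB) The error bound with exponent $\theta\in(0,1]$ holds on $D\subset C$ if $\operatorname{dist}(x,\mathcal F)\le KR(x)^\theta$ on $D$ for some $K$.

(KL) For each $z\in Z$ there is a nondecreasing $\chi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, with $\chi(0)=0$ and $\int_0^1dt/\chi(t)<\infty$, such that
$$\chi(|g(y)-g(z)|)\le\|w\|$$
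for all $y\in\mathcal F$ near $z$ and all $w\in Gy+N_{\mathcal F}(y)$.

We begin with two lemmas.

**Lemma 3.1.** *Assume (A1)–(A3), (C1), and (C2). Then $\{x_n\}$ is bounded. For every bounded $\mathcal F_0\subset\mathcal F$, there are $c,K>0$ such that, for all $n$ and all $y\in\mathcal F_0$,*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-cR(x_n)^2-2\lambda_n\langle Gx_n,x_n-y\rangle+K\lambda_n^2.\tag{3.2}$$

*Proof.* Let $y\in\mathcal F$. By Lemma 2.2 and (C2), there is $c_1>0$ such that
$$\|z_n-y\|^2\le\|x_n-y\|^2-c_1\big(\|x_n-u_n\|^2+\|u_n-v_n\|^2+\|Sv_n-z_n\|^2\big).\tag{3.3}$$
For large $n$ we have $\epsilon_n\|A\|\le1-\beta_n$, so $\|(1-\beta_n)I-\epsilon_nA\|\le1-\beta_n-\epsilon_n\bar\gamma$. With $K_0=\kappa\|y\|+\kappa'+\|Ay\|$, condition (A3) gives
$$\|y_n-y\|\le(1-(\bar\gamma-\kappa)\epsilon_n)\|x_n-y\|+\epsilon_nK_0.$$
Thus $\|x_{n+1}-y\|\le\max\{\|x_n-y\|,K_0/(\bar\gamma-\kappa)\}$ for large $n$. All sequences in (3.1) are therefore bounded.

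Put $w_n=\beta_nx_n+(1-\beta_n)z_n\in C$ and $q_n=Gx_n+A(z_n-x_n)$, so that $y_n=P_C(w_n-\epsilon_nq_n)$. Uniformly for $y\in\mathcal F_0$,
$$\begin{aligned}
\|y_n-y\|^2&\le\|w_n-y\|^2-2\epsilon_n\langle q_n,w_n-y\rangle+\epsilon_n^2\|q_n\|^2,\\
\|w_n-y\|^2&\le\beta_n\|x_n-y\|^2+(1-\beta_n)\|z_n-y\|^2,\\
\langle q_n,w_n-y\rangle&=\langle Gx_n,x_n-y\rangle+O(\|x_n-z_n\|),\\
\|x_n-y_n\|^2&\ge\tfrac12(1-\beta_n)^2\|x_n-z_n\|^2-\epsilon_n^2\|q_n\|^2.
\end{aligned}$$
Insert these and (3.3) into the identity
$$\|x_{n+1}-y\|^2=\gamma_n\|x_n-y\|^2+(1-\gamma_n)\|y_n-y\|^2-\gamma_n(1-\gamma_n)\|x_n-y_n\|^2.$$
With $D_n=\|x_n-u_n\|+\|u_n-v_n\|+\|Sv_n-z_n\|+\|x_n-z_n\|$, we obtain, for some $c_2>0$,
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-c_2D_n^2-2\lambda_n\langle Gx_n,x_n-y\rangle+O(\epsilon_nD_n+\epsilon_n^2).$$
Young's inequality absorbs the term $\epsilon_nD_n$, and $\epsilon_n\le\lambda_n/(1-\gamma_+)$.

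Finally, $u_n$, $v_n$, and $Sv_n$ lie within $D_n$ of $x_n$. The mappings $I-Q_i$ are $2$-Lipschitz, so the last estimate of Lemma 2.2 gives $R(x_n)\le10D_n$. This proves (3.2). ∎

From now on, write
$$G=G_0-V,\qquad G_0=A-\gamma(I-P_E)f,\qquad V=\gamma P_Ef.$$
The mapping $G_0$ is Lipschitz and strongly monotone with constant $\mu=\bar\gamma-\gamma\eta$.

**Lemma 3.2.** *Assume (A1) and (A2). For Lebesgue almost every $b\in E$, problem (1.4) with $f+b$ in place of $f$ has at most countably many solutions.*

*Proof.* The case $E=\{0\}$ is clear. Otherwise, for $v\in E$, let $X(v)$ be the solution of the variational inequality for $G_0-v$ on $\mathcal F$. Adding the inequalities for two values of $v$ shows that $X$ is $1/\mu$-Lipschitz. Hence $\Lambda(v)=v-VX(v)$ is a Lipschitz mapping of $E$ into itself.

If $x$ solves the perturbed problem and $v=Vx+\gamma b$, then $x=X(v)$ and $\Lambda(v)=\gamma b$. By Lemma 2.6, applied to countably many balls, $\Lambda^{-1}(\gamma b)$ is at most countable for almost every $b$. ∎

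We can now state the main theorem.

**Theorem 3.3.** *Assume (A1)–(A3), (C1), and (C2), and let $\{x_n\}$ be generated by (3.1).*

*(i) The sequence is relatively compact and $\operatorname{dist}(x_n,\mathcal F)\to0$. If $E=\{0\}$, it converges strongly to the unique solution of (1.4).*

*(ii) Let $f$ be a gradient. There is a Lebesgue null set $\mathcal N\subset E$, depending only on $\mathcal F,A,\gamma,f$, and $E$, with the following property. For every $b\in E\setminus\mathcal N$, the sequence generated with $f+b$ in place of $f$ converges strongly to a solution of the corresponding problem (1.4).*

*(iii) Let $f$ be a gradient. Suppose that (KL) holds, and that (EB) holds with exponent $\theta$ on a set containing $\{x_n\}$. If*
$$\sum_{n=1}^\infty\epsilon_n\Big(\sup_{k\ge n}\epsilon_k\Big)^{\theta/(4-2\theta)}<\infty,\tag{3.4}$$
*then $\{x_n\}$ converges strongly to a solution of (1.4).*

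For nonincreasing $\{\epsilon_n\}$, condition (3.4) reads $\sum\epsilon_n^{(4-\theta)/(4-2\theta)}<\infty$.

*Proof.* The proof has six steps.

**Step 1.** We prove (i).

The closure $W$ of $\{Vx_n\}$ is a compact subset of $E$. Fix $y_0\in\mathcal F$ and put
$$\varrho=\frac2\mu\max_{v\in W}\|G_0y_0-v\|,\qquad Y_0=\{y\in\mathcal F:\|y-y_0\|\le\varrho\},\qquad\Gamma=\sup_{y\in Y_0,\,v\in W}\|G_0y-v\|.$$
Let $L_0\ge\mu$ be a Lipschitz constant of $G_0$, and let $0<\tau\le\mu/L_0^2$. The mapping
$$\Pi(y,v)=P_{\mathcal F}\big(y-\tau(G_0y-v)\big)$$
is $(1-\tau\mu/2)$-Lipschitz in $y\in\mathcal F$ and $\tau$-Lipschitz in $v$. Since $\|\Pi(y_0,v)-y_0\|\le\tau\mu\varrho/2$ for $v\in W$, it maps $Y_0\times W$ into $Y_0$.

Let $Y_{j+1}$ be the closed convex hull of $\Pi(Y_j\times W)$. These sets decrease. Because $W$ is compact, $\mathrm k(Y_{j+1})\le(1-\tau\mu/2)\mathrm k(Y_j)$. By Lemma 2.5, $Y=\bigcap_jY_j$ is a nonempty compact convex subset of $\mathcal F$, and $\Pi(Y\times W)\subset Y$.

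Put $p_n=P_Yx_n$. By (3.2) and the strong monotonicity of $G_0$,
$$\|x_{n+1}-p_{n+1}\|^2\le(1-2\mu\lambda_n)\|x_n-p_n\|^2+\lambda_nt_n,$$
where
$$t_n=-\frac{cR(x_n)^2}{\lambda_n}-2\langle G_0p_n-Vx_n,x_n-p_n\rangle+K\lambda_n.$$

We claim that $\limsup t_n\le2\tau\Gamma^2$. It suffices to consider a subsequence along which $t_n$ tends to a finite limit. Along it, $R(x_n)\to0$. Passing to a further subsequence, we have $x_n\rightharpoonup w$, $p_n\to p\in Y$, and $Vx_n\to v\in W$. Lemma 2.3 gives $w\in\mathcal F$. The projection inequality for $p_n$ gives $\langle w-p,y-p\rangle\le0$ for all $y\in Y$.

Let $q=G_0p-v$ and $p^+=\Pi(p,v)\in Y$. The projection inequality for $p^+$, tested at $w$, yields
$$\tau\langle q,w-p^+\rangle\ge\langle p-p^+,w-p\rangle+\|p-p^+\|^2\ge0.$$
Therefore $\langle q,w-p\rangle\ge\langle q,p^+-p\rangle\ge-\tau\Gamma^2$, which proves the claim.

Lemma 2.4 now gives
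$$\limsup_{n\to\infty}\operatorname{dist}(x_n,Y)^2\le\tau\Gamma^2/\mu.$$
Here $\Gamma$ is independent of $\tau$, and $\tau$ is arbitrarily small. Hence $\{x_n\}$ is totally bounded and $d_n:=\operatorname{dist}(x_n,\mathcal F)\to0$.

If $E=\{0\}$, the diameters of the $Y_j$ tend to zero. Then, for every $\tau$, the set $Y$ consists of the fixed point of $\Pi(\cdot,0)$, which is the solution of (1.4). This proves (i).

**Step 2.** From now on $f$ is a gradient. We derive a descent inequality.

Let $L>0$ be a Lipschitz constant of $G$ on $C$. For $x\in H$, put
$$\Phi(x)=\min_{y\in\mathcal F}\{g(y)+L\|x-y\|^2\}.$$
The function in braces has an $L$-strongly monotone gradient on $\mathcal F$. So it has a unique minimizer $\hat x$, characterized by
$$2L(x-\hat x)\in G\hat x+N_{\mathcal F}(\hat x).\tag{3.5}$$
It follows that $x\mapsto\hat x$ is $2$-Lipschitz, that $\zeta(x)=\|x-\hat x\|$ is $3$-Lipschitz, and that $\Phi$ is continuous. Moreover, $\zeta(x)=0$ exactly when $x\in Z$, and $\Phi=g$ on $Z$. Write $\zeta_n=\zeta(x_n)$.

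The vectors $\nu_n=G\hat x_n-2L(x_n-\hat x_n)$ are bounded, say by $K_1$. By (3.5), $\langle\nu_n,P_{\mathcal F}x_k-\hat x_n\rangle\ge0$, and so $\langle\nu_n,x_k-\hat x_n\rangle\ge-K_1d_k$. For all $k$ and $n$, this gives
$$\begin{aligned}
\langle Gx_k,x_k-\hat x_n\rangle&\ge2L\langle x_n-\hat x_n,x_k-\hat x_n\rangle-L\|x_k-\hat x_n\|^2-K_1d_k\\
&=L\zeta_n^2-L\|x_k-x_n\|^2-K_1d_k.
\end{aligned}$$
Apply (3.2) with a bounded set $\mathcal F_0$ containing all $\hat x_n$ and all $P_{\mathcal F}x_n$. We obtain
$$\|x_{k+1}-\hat x_n\|^2\le\|x_k-\hat x_n\|^2-2L\lambda_k\big(\zeta_n^2-\|x_k-x_n\|^2\big)+\lambda_k\delta_k,\tag{3.6}$$
where
$$\delta_k=\max\Big\{0,\ 2K_1d_k+K\lambda_k-\frac{cR(x_k)^2}{\lambda_k}\Big\}\longrightarrow0.\tag{3.7}$$
Take $k=n$ and use $\Phi(x_{n+1})\le g(\hat x_n)+L\|x_{n+1}-\hat x_n\|^2$. Then
$$\Phi(x_{n+1})\le\Phi(x_n)-2L^2\lambda_n\zeta_n^2+L\lambda_n\delta_n.\tag{3.8}$$

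**Step 3.** Let $\Omega$ be the compact set of cluster points of $\{x_n\}$. We claim that $\Omega$ is connected. We also claim that, if $g(Z\cap\Omega)$ has empty interior, then $\Phi(x_n)$ converges and $\Omega\subset Z$.

Summing (3.2) with $y=P_{\mathcal F}x_n$ gives a constant $K_2>0$ such that
$$\|x_k-x_n\|\le2d_n+\Big(K_2\sum_{l=n}^{k-1}\lambda_l\Big)^{1/2},\qquad k\ge n.\tag{3.9}$$
In particular, $x_{n+1}-x_n\to0$. If $\Omega$ split into two nonempty disjoint compact parts, the sequence would cross the gap between them infinitely often in small steps. It would then have a cluster point in the gap. So $\Omega$ is connected.

Now let $g(Z\cap\Omega)$ have empty interior, and suppose that $\Phi(x_n)$ does not converge. Choose $t\notin g(Z\cap\Omega)$ strictly between its lower and upper limits. For infinitely many $n$, we have $\Phi(x_n)\le t<\Phi(x_{n+1})$. For these $n$, (3.8) gives $2L\zeta_n^2\le\delta_n$. A cluster point $x$ of the corresponding $x_n$ satisfies $\zeta(x)=0$ and $g(x)=\Phi(x)=t$. This is a contradiction.

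Suppose next that $\zeta_n\ge2a>0$ for infinitely many $n$. Choose $\tau>0$ with $(2K_2\tau)^{1/2}\le a/6$. For each large such $n$, choose $m>n$ with $\tau\le\sum_{l=n}^{m-1}\lambda_l\le2\tau$. By (3.9), $\|x_k-x_n\|\le a/3$ for $n\le k\le m$, so $\zeta_k\ge a$ for these $k$. Since $\delta_k\to0$, (3.8) gives $\Phi(x_m)\le\Phi(x_n)-L^2a^2\tau$. This contradicts the convergence of $\Phi(x_n)$. Hence $\zeta_n\to0$ and $\Omega\subset Z$.

**Step 4.** We prove (ii).

Let $\mathcal N$ be the exceptional set of Lemma 3.2, and let $b\in E\setminus\mathcal N$. The mapping $f+b$ is a gradient and satisfies (A2) and (A3), so Steps 1–3 apply to it. Its solution set $Z$ is at most countable, so $g(Z\cap\Omega)$ has empty interior. Thus $\Omega$ is a nonempty connected countable subset of $Z$. It is therefore a single point, and the relatively compact sequence converges to it.

**Step 5.** Under the hypotheses of (iii), we claim that $\sum\lambda_n\zeta_n<\infty$.

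Put $e_n=(\sup_{k\ge n}\epsilon_k)^{\theta/(4-2\theta)}$. This sequence is positive and nonincreasing, and $\sum\lambda_ne_n<\infty$. For fixed $K'>0$,
$$\sup_{s\ge0}\{K's^\theta-cs^2/\lambda\}=O(\lambda^{\theta/(2-\theta)}).$$
So (EB) and (3.7) give a constant $K_3$ with
$$\delta_n\le K_3e_n^2.\tag{3.10}$$

By (KL), $g$ is locally constant on $Z$, so it takes finitely many values on the compact set $Z\cap\Omega$. Step 3 shows that $\Omega\subset Z$, that $\zeta_n\to0$, and that $\Phi(x_n)$ tends to a number $g^*$. Hence $g=g^*$ on $\Omega$.

Cover $\Omega$ by finitely many of the neighborhoods in (KL), and let $\chi$ be the minimum of the corresponding functions. By (3.5), for large $n$,
$$\chi(|g(\hat x_n)-g^*|)\le2L\zeta_n.$$
Put $a_n=\Phi(x_n)-g^*$ and
$$\chi_1(t)=\min\Big\{\frac{\chi(t/2)}{2L},\sqrt{\frac t{2L}}\Big\}.$$
Then $J=\int_0^1dt/\chi_1(t)$ is finite. Take $n$ so large that also $|a_n|\le1$ and $2L\lambda_n\le1$. Every $t\in[a_n-2L^2\lambda_n\zeta_n^2,\,a_n]$ satisfies $|t|\le|g(\hat x_n)-g^*|+L\zeta_n^2$. One of these two summands is at least $|t|/2$, so
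$$\chi_1(|t|)\le\zeta_n\quad\text{for all such }t.\tag{3.11}$$

Define
$$\psi_n(t)=\int_0^t\frac{ds}{\chi_1(|s|)+e_n}.$$
This function is odd, increasing, and $1/e_n$-Lipschitz, and $|\psi_n|\le J$ on $[-1,1]$. From (3.8), (3.10), and (3.11),
$$\begin{aligned}
\psi_n(a_{n+1})&\le\psi_n(a_n-2L^2\lambda_n\zeta_n^2)+LK_3\lambda_ne_n\\
&\le\psi_n(a_n)-\frac{2L^2\lambda_n\zeta_n^2}{\zeta_n+e_n}+LK_3\lambda_ne_n\\
&\le\psi_n(a_n)-2L^2\lambda_n\zeta_n+(2L^2+LK_3)\lambda_ne_n.
\end{aligned}$$
Since $e_{n+1}\le e_n$, we also have
$$\psi_{n+1}(a_{n+1})-\psi_n(a_{n+1})\le\psi_{n+1}(1)-\psi_n(1).$$
Add the two inequalities and sum from a large index $n_0$. The terms involving $\psi$ telescope, and
$$2L^2\sum_{n\ge n_0}\lambda_n\zeta_n\le3J+(2L^2+LK_3)\sum_{n\ge n_0}\lambda_ne_n<\infty.$$

**Step 6.** We show that $\{x_n\}$ is a Cauchy sequence.

Let $n<m$ with $\sum_{k=n}^{m-1}\lambda_k\le1/(8L)$, and put $\Delta=\max_{n\le k\le m}\|x_k-x_n\|$. Summing (3.6) and using (3.10), we get
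$$\|x_k-\hat x_n\|^2\le\zeta_n^2+\tfrac14\Delta^2+K_4^2e_n^2,\qquad n\le k\le m,$$
where $K_4^2=K_3/(8L)$. Hence $\Delta\le2\zeta_n+\Delta/2+K_4e_n$, that is,
$$\Delta\le4\zeta_n+2K_4e_n.\tag{3.12}$$

Let $\tau=1/(32L)$. Split the large indices into consecutive blocks $I_j$ with $\tau\le\sum_{k\in I_j}\lambda_k\le2\tau$. Choose $n_j\in I_j$ at which $\zeta_n+e_n$ is smallest. By Step 5,
$$\tau\sum_j(\zeta_{n_j}+e_{n_j})\le\sum_n\lambda_n(\zeta_n+e_n)<\infty.$$
Estimate (3.12) applies with $n=n_j$ and $m=n_{j+1}$. Therefore
$$\sum_j\ \max_{n_j\le k\le n_{j+1}}\|x_k-x_{n_j}\|<\infty.$$
So $\{x_n\}$ converges strongly, and its limit lies in $\Omega\subset Z$. ∎

The next theorem shows that the exponent in (3.4) is exact for every $\theta$.

**Theorem 3.4.** *Let $\theta\in(0,1]$, and let the parameters satisfy (C1) and (C2). Suppose that $\{\epsilon_n\}$ is nonincreasing and*
$$\sum_{n=1}^\infty\epsilon_n^{(4-\theta)/(4-2\theta)}=\infty.$$
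*Then there are data in $\mathbb R^3$ and a point $x_1$ for which (3.1) does not converge, although (A1)–(A3) and (KL) hold, $f$ is a gradient, and (EB) holds on $C$ with exponent $\theta$. For rational $\theta$, the data are semialgebraic.*

*Proof.* Put $N=2/\theta-1\ge1$ and $q=1+1/(2N)=(4-\theta)/(4-2\theta)$.

*The data.* Write points of $\mathbb R^3$ as $(p,t)\in\mathbb C\times\mathbb R$, and let $C=\{|p|\le2,\ |t|\le1\}$. With $d=(|p|-1)_+\in[0,1]$, define
$$m_1=d^N,\qquad m_2=\frac{d^{N+1/2}}{4N},\qquad M(p)=(m_1+im_2)\frac p{|p|},$$
where $M=0$ on the unit disc. For a small $\sigma\in(0,1/2]$, set
$$S(p,t)=\big(p-\sigma M(p),\ \sigma d^{(N+1)/2}\big).$$

For $|p|>1$, the derivative of $M$ in the radial and tangential frame is
$$M'=\begin{pmatrix}m_1'&-m_2/|p|\\ m_2'&m_1/|p|\end{pmatrix},$$
where primes on $m_1,m_2$ denote derivatives in $d$. For a direction $w=(w_1,w_2)$ in this frame, put $U=d^{N-1}w_1^2+d^Nw_2^2$. Since $|m_2'-m_2/|p||\le\frac38d^{N-1/2}$,
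$$\langle M'w,w\rangle\ge d^{N-1}w_1^2+\tfrac12d^Nw_2^2-\tfrac3{16}U\ge\tfrac14U.$$
Since $d\le1$ and $N\ge1$, there is also a constant $K_N$ with
$$|M'w|^2+\big(\tfrac{N+1}2\big)^2d^{N-1}w_1^2\le K_NU.$$
For $\sigma\le1/(2K_N)$, it follows that $\|S'\|\le1$ off the cylinder $|p|=1$. The mapping $S$ is continuous and independent of $t$, so integration along segments shows that it is nonexpansive. As $S(0)=0$ and $\sigma d^{(N+1)/2}\le1$, it maps $C$ into $C$.

Take $\Theta_1=\Theta_2=0$, $\varphi=0$, $\Psi_1=\Psi_2=0$, and
$$B(p,t)=(0,t/\rho),\qquad A=I,\qquad\gamma=4,\qquad f(p,t)=(p/2,0).$$
Then $\mathcal F=\{|p|\le1,\ t=0\}$ and $g=(t^2-|p|^2)/2$. Conditions (A1)–(A3) hold with $E=\mathbb R^3$, and (KL) holds by Lemma 2.7(b). Because $(N+1)/2=1/\theta$,
$$R(p,t)\ge|t-\sigma d^{1/\theta}|+\alpha_-|t|/\rho.$$
Thus $d^{1/\theta}+|t|$ is at most a constant times $R$, which gives (EB). The data are semialgebraic when $N$ is rational.

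*The iterates.* Write $x_n=(p_n,t_n)$ and $d_n=(|p_n|-1)_+$, and take $p_1\ne0$. The first component of $y_n$ is the radial projection onto $\{|p|\le2\}$ of
$$(1+\epsilon_n)p_n-\sigma(1-\beta_n-\epsilon_n)M(p_n).$$
Each step therefore multiplies $p_n$ by a number with positive real part, so $p_n\ne0$ for all $n$. By Theorem 3.3(i), $d_n\to0$. For large $n$ the projection is inactive, and
$$p_{n+1}=(1+\lambda_n)p_n-\sigma_nM(p_n),\tag{3.13}$$
where $\sigma_n=\sigma(1-\gamma_n)(1-\beta_n-\epsilon_n)$ is bounded away from zero and at most $1/2$.

Suppose that $p_n$ converges. If its limit had modulus below $1$, then eventually $|p_{n+1}|=(1+\lambda_n)|p_n|$, which is impossible. Hence $|p_n|\to1$. The radial component of (3.13) gives
$$d_n^N\ge\lambda_n|p_n|-(|p_{n+1}|-|p_n|).$$
Multiply by the nonincreasing weights $\epsilon_n^{1/(2N)}$ and sum. By Abel summation, the last terms have bounded partial sums. So, for some $c_3>0$,
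$$\sum_{n\le m}\epsilon_n^{1/(2N)}d_n^N\ge c_3\sum_{n\le m}\epsilon_n^q-O(1).$$
Young's inequality with exponents $2N+1$ and $q$ gives
$$\epsilon_n^{1/(2N)}d_n^N\le\tfrac12c_3\epsilon_n^q+K_5d_n^{N+1/2}.$$
Therefore $\sum d_n^{N+1/2}=\infty$.

By (3.13), $p_{n+1}/p_n\to1$, and the principal argument of this quotient is eventually at most $-c_4d_n^{N+1/2}$ for some $c_4>0$. These arguments thus sum to $-\infty$. But their sum converges when $p_n$ has a nonzero limit. This contradiction completes the proof. ∎

For example, on the class of problems in Theorem 3.3(iii) with a linear error bound, the exact condition for nonincreasing steps satisfying (C1) is $\sum\epsilon_n^{3/2}<\infty$. The choice $\epsilon_n=(n+1)^{-a}$, $0<a\le1$, works on that whole class exactly when $a>2/3$.

For semialgebraic data, neither (EB) nor (KL) has to be checked.

**Corollary 3.5.** *Let the parameters satisfy (C1) and (C2), with $\{\epsilon_n\}$ nonincreasing. The following are equivalent.*

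*(a) For every $d$, every $x_1$, and all semialgebraic $C,S,\Theta_i,\varphi,\Psi_i,B,h$ in $\mathbb R^d$ that satisfy (A1)–(A3) with $f=\nabla h$, the sequence (3.1) converges to a solution of (1.4).*

*(b) $\sum\epsilon_n^p<\infty$ for every $p>1$.*

*In particular, $\epsilon_n=1/(n+1)$ works for all such data, while $\epsilon_n=(n+1)^{-a}$ with $0<a<1$ does not.*

*Proof.* Assume (b). By the Tarski–Seidenberg theorem, $\mathcal F$, $R$, and $\operatorname{dist}(\cdot,\mathcal F)$ are semialgebraic. Lemma 2.7(a) gives (EB), with some exponent, on the intersection of $C$ with a closed ball containing $\{x_n\}$. Lemma 2.7(b) gives (KL). Now Theorem 3.3(iii) yields (a).

Conversely, suppose $\sum\epsilon_n^p=\infty$ for some $p>1$. Choose a rational $\theta\in(0,1]$ with $(4-\theta)/(4-2\theta)\le p$ and apply Theorem 3.4. ∎

The last corollary allows every $\gamma$ in infinite dimensions.

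**Corollary 3.6.** *Assume (A1), (C1), and (C2), with $C$ bounded and $A$ as in (A2). Let $\mathcal K:H\to H_1$ be a compact linear operator into a Hilbert space. Let $h_1:H_1\to\mathbb R$ have a Lipschitz gradient, and put $f(x)=\mathcal K^*\nabla h_1(\mathcal Kx)$. For every $\gamma>0$, there is a finite-dimensional subspace $E$ such that, for almost every $b\in E$, the sequence (3.1) with $f+b$ in place of $f$ converges strongly to a solution of the corresponding problem (1.4).*

*Proof.* The Lipschitz constant of $(I-P_E)f$ is at most $\|(I-P_E)\mathcal K^*\|\,\|\mathcal K\|\operatorname{Lip}(\nabla h_1)$. Since $\mathcal K^*$ is compact, this is below $\bar\gamma/\gamma$ for a suitable $E$. Apply Theorem 3.3(ii). ∎

**Remark 3.7.** Theorem 3.3(i) with $E=\{0\}$ contains Theorem 3.3 of [1], corrected as in Section 1. Indeed, with $\rho=v/\omega^2-u$, the range for $\alpha_n$ used there is exactly $(0,2\rho)$. In parts (ii) and (iii), the limit solves (1.4); we do not claim that it minimizes $g$. The necessity of (3.4) is proved only for nonincreasing step sizes.

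**Remark 3.8.** The gradient hypothesis in part (ii) cannot be omitted. Let $C$ be the unit disc in $\mathbb C$. Take $S=A=I$, $\gamma=4$, and $f(x)=(1-i)x/2$, and let the other data vanish.

For $|b|\le1/4$, the perturbed operator is $Gx=(-1+2i)x-4b$. Its tangential component on the unit circle never vanishes. So the only solution of (1.4) is its zero $z_b$, and $|z_b|\le1/\sqrt5$.

Let $\epsilon_n\le1/20$ for all $n$, so that $\epsilon_n|Gx_n|\le1/5$. If $|x_{n+1}-z_b|<1/10$, the projection at step $n$ is inactive, and
$$|x_{n+1}-z_b|=|1+\lambda_n(1-2i)|\,|x_n-z_b|\ge|x_n-z_b|.$$
By backward induction, $|x_n-z_b|\ge\min\{|x_1-z_b|,1/10\}$ for all $n$. Thus, for every $b$ in a set of positive measure, no sequence with $x_1\ne z_b$ converges to a solution.

## References

[1] W. Chantarangsi, C. Jaiboon, and P. Kumam, "A viscosity hybrid steepest descent method for generalized mixed equilibrium problems and variational inequalities for relaxed cocoercive mapping in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2010, Article ID 390972, 2010.

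[2] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[3] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[5] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 1, 2010.

[6] P.-E. Maingé, "A hybrid extragradient-viscosity method for monotone operators and fixed point problems," *SIAM Journal on Control and Optimization*, vol. 47, pp. 1499–1515, 2008.

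[7] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881.

[8] N. Ogura and I. Yamada, "Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping," *Numerical Functional Analysis and Optimization*, vol. 24, pp. 129–135, 2003.

[9] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, pp. 1315–1344, 2010.

[10] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, "Extragradient methods with complexity guarantees for hierarchical variational inequalities," arXiv:2512.20791.

[11] D. Cortild, M. Marschner, and M. Staudigl, "Regularization methods for solving hierarchical variational inequalities with complexity guarantees," arXiv:2512.20772.

[12] H. Iiduka, "Fixed point optimization algorithm and its application to power control in CDMA data networks," *Mathematical Programming*, vol. 133, pp. 227–242, 2012.

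[13] S. Samadi, D. Burbano, and F. Yousefian, "On iteratively regularized first-order methods for simple bilevel optimization," arXiv:2504.08079.

[14] J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari, "On the complexity of finding stationary points in nonconvex simple bilevel optimization," preprint, 2025.

[15] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming*, vol. 137, pp. 91–129, 2013.

[16] S.-Z. Huang and P. Takáč, "Convergence in gradient-like systems which are asymptotically autonomous and analytic," *Nonlinear Analysis*, vol. 46, pp. 675–698, 2001.

[17] X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," *SIAM Journal on Optimization*, vol. 33, pp. 1092–1120, 2023.

[18] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, pp. 207–239, 2019.

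[19] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, vol. 1709 of *Lecture Notes in Mathematics*, pp. 1–68, Springer, 1999.

[20] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research*, vol. 4, pp. 425–430, 1979.

[21] J. M. Borwein, G. Li, and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in common fixed point problems," *SIAM Journal on Optimization*, vol. 27, pp. 1–33, 2017.

[22] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *Journal of Computational and Applied Mathematics*, vol. 214, pp. 186–201, 2008.

[23] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[24] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

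[25] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[26] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[27] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM Journal on Optimization*, vol. 17, pp. 1205–1223, 2007.
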